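# The Price of Symmetrization: When Connectivity Limits Laplacian Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Giorgi et al. (2026) showed that the first $k$ eigenvectors of the symmetrized Laplacian of a Markov chain approximate the value function of every unit-norm reward within $1/\sqrt{\lambda_2\lambda_{k+1}}$. We ask how far this guarantee can be improved by any method that, like the Graph Drawing Objective, does not distinguish a segment of trajectory from its reverse. We determine the minimax error up to absolute constants, for every number of features and every segment length $t$. There is a critical length $t_*\approx\log(\lambda_{k+1}/\lambda_2)/\sqrt{2\lambda_{k+1}}$. For $t\le t_*$, no such method improves on the guarantee by more than a constant factor, however many features it uses. For $t\ge2t_*$, an explicit method with $2k-2$ features has error $O(1/\lambda_{k+1})$, so the algebraic connectivity $\lambda_2$ disappears from the bound. With one feature fewer, the original rate returns at every length. We also show that the multi-step Graph Drawing Objective misses this improvement for every choice of lag weights.

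## 1. Introduction

A reward-free representation for policy evaluation is a small set of state features whose span nearly contains every value function of a policy. The low eigenvectors of the Laplacian of the transition graph are a standard choice (Mahadevan & Maggioni, 2007). They can be learned from transitions by minimizing the Graph Drawing Objective (GDO) or one of its refinements (Wu et al., 2019; Wang et al., 2021; Gomez et al., 2024).

Giorgi et al. (2026) analyzed these features in the average-reward setting without assuming reversibility. They bound the truncation error by $1/\sqrt{\lambda_2\lambda_{k+1}}$ per unit of reward, where $\lambda_i$ is the $i$-th smallest Laplacian eigenvalue. The bound deteriorates when the environment has a bottleneck. For reversible chains, however, the worst error is exactly $1/\lambda_{k+1}$, and features computed from the full transition matrix achieve this value on every chain. Any real dependence on $\lambda_2$ must therefore come from symmetrization.

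The GDO loss of a transition $s\to s'$ equals that of $s'\to s$. The same symmetry holds for the multi-step version of the objective, and for any loss that compares two states through a symmetric distance or similarity. We call such methods *direction-blind*. One could try to remove $\lambda_2$ within this family by changing the loss, adding features, or using a longer window of time. We determine when this is possible.

**Our contribution.** Theorem 3.3 gives the minimax error of direction-blind methods up to absolute constants. It rests on three results.

1. **A lower bound for short windows.** We construct chains with many small one-way cycles whose orientations are invisible in short windows. On these chains, no direction-blind method beats the rate of Giorgi et al., even if it knows the reward and uses any prescribed number of features.
2. **A matching method for long windows.** The statistics of unordered state pairs at lags $1,\dots,t$ determine an explicit matrix whose top $2k-2$ eigenvectors match the lower bound, including its exact exponential rate of decay in $t$.
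3. **An exact threshold on the dimension.** With at most $2k-3$ features, no window length removes $\lambda_2$.

We also give a single chain on which multi-step GDO fails for all lag weights.

## 2. Preliminaries

**Notation.** Let $P$ be the irreducible, aperiodic transition matrix induced by a fixed policy on a finite state space $\mathcal S$. Let $\phi$ be its stationary distribution and $\Phi=\operatorname{diag}(\phi)$. Norms, distances, adjoints and orthogonality refer to $\langle x,y\rangle=x^\top\Phi y$. We write $\mathcal V=\{x:\phi^\top x=0\}$ and $[N]=\{1,\dots,N\}$.

**The Laplacian.** The time reversal of $P$ is its adjoint $P^*=\Phi^{-1}P^\top\Phi$. Put
$$R=\frac{P+P^*}{2},\qquad A=\frac{P-P^*}{2},\qquad L=I-R .$$
Then $A^*=-A$ and $I-P=L-A$, and all these operators preserve $\mathcal V$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_{|\mathcal S|}\le2$ and orthonormal eigenvectors $u_1=\mathbf 1,u_2,\dots$. We fix $k\ge2$ and write
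$$d=k-1,\qquad U=\operatorname{span}(u_2,\dots,u_k).$$

**Average-Reward Policy Evaluation.** The differential value function of a centered reward $\bar r\in\mathcal V$ is $v=G\bar r$, where $G$ is the inverse of $I-P$ on $\mathcal V$. Since $v$ is centered, no constant feature is needed. The error of a feature space $W\subseteq\mathbb R^{\mathcal S}$ is
$$\operatorname{err}(P,W)=\sup_{0\ne\bar r\in\mathcal V}\frac{\operatorname{dist}(G\bar r,W)}{\|\bar r\|}.$$
For $W\subseteq\mathcal V$, this equals the supremum of $\|G^*x\|$ over $x\in\mathcal V\cap W^\perp$ with $\|x\|\le1$.

**Known Bounds.** The identity $\langle v,Lv\rangle=\langle v,\bar r\rangle$ gives $\lambda_2\|v\|\le\|\bar r\|$, and hence
$$\operatorname{err}(P,W)\le\|G\|\le1/\lambda_2\qquad\text{for every }W. \tag{1}$$
It also gives $\lambda_{k+1}\operatorname{dist}(v,U)^2\le\|v\|\|\bar r\|$, which yields Lemma 3.4 of Giorgi et al. (2026):
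$$\operatorname{err}(P,U)\le1/\sqrt{\lambda_2\lambda_{k+1}}. \tag{2}$$
A learner who knows $P$ can do better. If $x\in\mathcal V$ is orthogonal to $GU$, then $y=G^*x$ is orthogonal to $U$, so $\lambda_{k+1}\|y\|^2\le\langle y,Ly\rangle=\langle y,x\rangle$. Thus
$$\operatorname{err}(P,GU)\le1/\lambda_{k+1}. \tag{3}$$
This is a form of the singular value inequality of Fan & Hoffman (1955).

**Unoriented Windows.** The law of a stationary segment of $t$ steps is $Q_t(s_0,\dots,s_t)=\phi(s_0)\prod_{i=1}^tP(s_{i-1},s_i)$. Its *unoriented* version is
$$\bar Q_t(s_0,\dots,s_t)=\tfrac12Q_t(s_0,\dots,s_t)+\tfrac12Q_t(s_t,\dots,s_0).$$
The marginal of $\bar Q_t$ on coordinates $0$ and $j$ is $\Phi S_j$, where
$$S_j=\tfrac12\big(P^j+(P^*)^j\big).$$
So $\bar Q_t$ determines $\phi$ and $S_0,\dots,S_t$. In particular, it determines $L=I-S_1$.

## 3. Minimax Approximation Error

Fix $0<\lambda\le\mu\le1/2$. We first specify the chains and the methods under study.

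**Assumption 3.1 (Spectral class).** The chain has more than $k$ states and satisfies
$$\lambda_2\ge\lambda,\qquad\lambda_{k+1}\ge\mu,\qquad\lambda_{|\mathcal S|}\le2-\mu .$$

The last condition holds, for example, if every state has holding probability at least $\mu/2$. It serves only to make the exponential rates in our upper and lower bounds agree exactly. Section 3.3 explains what happens without it.

**Assumption 3.2 (Direction-blind method).** A method with window $t$ and $m$ features is a possibly randomized map from $(\mathcal S,\bar Q_t)$ to a subspace $W\subseteq\mathbb R^{\mathcal S}$ of dimension at most $m$. It may depend on $k,\lambda,\mu$. For $t=\infty$, it receives every $\bar Q_t$.

There is no restriction on computation. The population objectives of Wu et al. (2019), Wang et al. (2021) and Gomez et al. (2024), in their one-step forms, give methods with $t=1$. Learning from independent samples of unoriented windows is also covered, since a randomized method can simulate the samples.

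The minimax error is
$$\mathcal E(m,t)=\inf_{\text{methods}}\ \sup_P\ \big(\mathbb E\,\operatorname{err}(P,W)^2\big)^{1/2},$$
where $P$ ranges over the chains of Assumption 3.1, on state spaces of any size.

### 3.1 Main Theorem

Let $q\in(0,1)$ solve $q+q^{-1}=2/(1-\mu)$. Then
$$\mu=\frac{(1-q)^2}{1+q^2},\qquad q\ge2-\sqrt3>\frac14,\qquad\log\frac1q=\sqrt{2\mu}\,\big(1+O(\mu)\big). \tag{4}$$

**Theorem 3.3.** *For all $k\ge2$, $0<\lambda\le\mu\le1/2$, $m\ge1$ and $1\le t\le\infty$, we have $\frac1{50}E\le\mathcal E(m,t)\le100E$, where*
$$E=\begin{cases}\dfrac1\lambda, & m<k-1,\\[3mm]\dfrac1{\sqrt{\lambda\mu}}, & k-1\le m<2k-2,\\[3mm]\dfrac1\mu+\min\left\{\dfrac1{\sqrt{\lambda\mu}},\ \dfrac{q^{t/2}}{\lambda}\right\}, & m\ge2k-2.\end{cases}$$

To interpret the last case, let $\lambda<\mu$ and define
$$t_*=\frac{\log(\mu/\lambda)}{\log(1/q)}\approx\frac{\log(\mu/\lambda)}{\sqrt{2\mu}} .$$

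| Window | Order of $\mathcal E(m,t)$ for $m\ge2k-2$ | Meaning |
|---|---|---|
| $t\le t_*$ | $1/\sqrt{\lambda\mu}$ | One-step Laplacian features are optimal. |
| $t_*\le t\le2t_*$ | $\mu^{-1}(\mu/\lambda)^{1-t/(2t_*)}$ | The exponent of $\mu/\lambda$ falls linearly from $1/2$ to $0$. |
| $t\ge2t_*$ | $1/\mu$ | The full-information rate (3) is attained. |

The required window can be much shorter than both relaxation times $1/\mu$ and $1/\lambda$. For $\mu=10^{-4}$ and $\lambda=10^{-8}$, the quantity $E$ stays near $10^6$ up to $t\approx650$ and falls to about $2\cdot10^4$ at $t\approx1300$.

The next three subsections state the lemmas behind the theorem. Their proofs are in Appendix A.

### 3.2 Short Windows

**Lemma 3.4 (Revolving doors).** *Let $\lambda\le\mu/4$, let $t<\infty$, and put $N=\max\{2m,k\}$. There are chains $P_\sigma$, $\sigma\in\{\pm1\}^N$, that satisfy Assumption 3.1 and share the same state space and the same $\bar Q_t$. There is also one centered reward $\bar r\ne0$ whose value functions $v_\sigma$ satisfy*
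$$\Big(2^{-N}\sum_\sigma\operatorname{dist}(v_\sigma,W)^2\Big)^{1/2}\ \ge\ \frac{\|\bar r\|}{48}\,\min\left\{\frac1{\sqrt{\lambda\mu}},\ \frac{q^{t/2}}\lambda\right\}$$
*for every subspace $W$ of dimension at most $m$.*

The chain consists of two rooms joined by $N$ corridors. In the middle of corridor $i$ is a directed four-cycle, a revolving door with orientation $\sigma_i$. The value of a state inside a door depends on which side the door will deliver the agent to. A short segment of trajectory meets at most one door, and reversing that door has the same effect as reversing the segment. The learner therefore cannot tell the $2^N$ value functions apart.

Hiding the doors from a longer window requires longer corridors. To preserve $\lambda_{k+1}\ge\mu$, these corridors must push the agent back toward the rooms, which reduces the stationary mass of the doors. This trade-off produces the factor $q^{t/2}$.

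### 3.3 Long Windows

The operator $A$ changes sign under time reversal, so a direction-blind method cannot recover it. It can recover the following quadratic expressions in $A$.

**Lemma 3.5 (What unordered pairs reveal).** *The operators $C_j=A^*R^jA$ satisfy*
$$C_j=S_1S_{j+1}-S_{j+2}-\sum_{i=0}^{j-1}C_iS_{j-i}\qquad(j\ge0).$$
*Hence $S_1,\dots,S_t$ determine $A^*g(L)A$ for every polynomial $g$ of degree at most $t-2$.*

These are polynomials in the self-adjoint operator $L$. We can therefore use Chebyshev acceleration even though $P$ may have complex spectrum, which explains the square root in $t_*$.

Suppose that $\lambda_{|\mathcal S|}\le\Lambda$ for some $\Lambda\in[3/2,2]$, and let $t\ge4$. With $T_j$ the Chebyshev polynomials of the first kind, define
$$q_\Lambda=\frac{\sqrt\Lambda-\sqrt\mu}{\sqrt\Lambda+\sqrt\mu},\qquad n=\Big\lfloor\frac t2\Big\rfloor-1,\qquad Z(\tau)=\sum_{j=0}^nq_\Lambda^{-j}\,T_j\!\Big(\frac{\Lambda+\mu-2\tau}{\Lambda-\mu}\Big),$$
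and the polynomials
$$p(\tau)=\frac{Z(\tau)}{Z(0)},\qquad f(\tau)=\frac{1-p(\tau)}{\tau}. \tag{5}$$
On $\mathcal V$, define the self-adjoint operators
$$H=L+A^*f(L)A,\qquad K=H^{-1}\Big(I+A^*\big(f(L)^2+\lambda^{-2}p(L)^2\big)A\Big)H^{-1}. \tag{6}$$
We show in Appendix A that $H$ is positive definite. By Lemma 3.5, both operators can be computed from $\phi,S_1,\dots,S_t$. Let $\widehat W$ be the span of the top $2d$ eigenvectors of $K$, or $\mathcal V$ itself if $\dim\mathcal V\le2d$. For $t<4$, put $\widehat W=\{0\}$.

**Lemma 3.6.** *If $\lambda_2\ge\lambda$, $\lambda_{k+1}\ge\mu$ and $\lambda_{|\mathcal S|}\le\Lambda$, then*
$$\operatorname{err}(P,\widehat W)\le\frac3\mu+\frac{100\,q_\Lambda^{t/2}}{\lambda}.$$

Assumption 3.1 corresponds to $\Lambda=2-\mu$, for which $q_\Lambda=q$. If its last condition is dropped, the lower bounds remain valid and Lemma 3.6 applies with $\Lambda=2$. Since $\log(1/q_2)=\sqrt{2\mu}\,(1+O(\mu))$, the two critical windows change by at most a factor $1+O(\mu)$.

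This method uses only unordered pairs of states, whereas Lemma 3.4 allows the learner to see entire unoriented segments. Pair statistics are therefore enough to attain the minimax rate.

### 3.4 Few Features

**Lemma 3.7.** *For every $1\le t\le\infty$:*

*(a) $\mathcal E(m,t)\ge1/\mu$ for all $m$;*

*(b) $\mathcal E(m,t)\ge1/\lambda$ for $m<d$;*

*(c) $\mathcal E(m,t)\ge1/\sqrt{8\lambda\mu}$ for $m<2d$.*

Parts (a) and (b) are standard dimension counts. Part (c) explains the number $2k-2$. Even with an infinite window, one feature space must serve both $P$ and $P^*$, and each slow mode can require a separate feature for each direction of time.

## 4. Remarks on the Multi-Step Objective

Wu et al. (2019) report better empirical performance when GDO compares states several steps apart. For a probability distribution $w$ on the lags $1,2,\dots$, the multi-step objective is
$$\min_{x_1,\dots,x_m}\ \sum_{j\ge1}w_j\,\mathbb E_{s\sim\phi,\ s'\sim P^j(s,\cdot)}\sum_{i=1}^m\big(x_i(s)-x_i(s')\big)^2\qquad\text{s.t. }x_1,\dots,x_m\text{ orthonormal}. \tag{7}$$
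Theorem 3.3 might suggest that placing weight on lags beyond $2t_*$ removes the dependence on connectivity. The next result, proved in Appendix B, rules this out.

**Proposition 4.1.** *Let $\lambda\le\mu/4$ and $m\ge1$. There is a chain satisfying Assumption 3.1 such that, for every $w$ with $w_1<1$, the span $W$ of every minimizer of (7) has*
$$\operatorname{err}(P,W)\ge\frac1{\sqrt{8\lambda\mu}}.$$
*For $w_1=1$, the same bound holds for some minimizer.*

The chain does not depend on $w$, so tuning the weights to the environment does not help. Objective (7) sees the pair statistics only through the average $\sum_jw_jS_j$. The improvement in Lemma 3.6 comes from combining different lags nonlinearly.

## 5. Related Works

The closest work is Giorgi et al. (2026), whose setting we adopt and whose bound (2) supplies part of the upper bound in Theorem 3.3. They prove no lower bound. They also control the effect of minimizing GDO inexactly, which we do not study. Petrik (2007) gave an earlier approximation analysis of Laplacian bases. Chandrasekar & Machado (2026) bound the value error caused by projecting a smooth reward onto such a basis.

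Other work identifies good features when the directed dynamics are available. Le Lan et al. (2023) show that singular vectors of the successor representation are optimal for Monte Carlo policy evaluation with random rewards. Chatterjee (2023) uses singular values of $I-P$ to define relaxation times of nonreversible chains. Ollivier (2025) characterizes the optimal base features for successor features under a regularized control criterion, and notes that they generally differ from Laplacian eigenvectors. Hashimoto et al. (2015) use symmetrized, windowed co-occurrences to recover a latent metric. We know of no earlier minimax analysis of value approximation from direction-blind data.

Our proofs borrow several classical ideas. The operator $H$ is a polynomial surrogate for $L+A^*L^{-1}A$, the inverse of the symmetric part of $G$. That operator underlies matrix inequalities and variational principles for nonsymmetric problems (Johnson, 1973; Gaudillière & Landim, 2014). Chebyshev polynomials relate eigenvalues to graph distances in Chung et al. (1994), and geometrically decaying test functions appear in the proof of the Alon–Boppana bound (Nilli, 1991). Averaging over hidden signs is the idea behind Assouad's lemma.

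## 6. Conclusion

The rate $1/\sqrt{\lambda_2\lambda_{k+1}}$ cannot be improved by a direction-blind method whose window is at most $t_*$, or by one that has fewer than $2k-2$ features. With $2k-2$ features and a window of $2t_*$, such a method matches a learner who knows the chain, up to a constant factor in the worst case.

These results concern exact population statistics and worst-case chains. The recursion in Lemma 3.5 may amplify sampling noise, and we make no claim about the sample complexity of (6). Finding the best window for a given sample size remains open.

## Impact Statement

This is a mathematical study of the limits of a class of representation learning methods. It involves no data or experiments, and we foresee no direct societal effects.

## Appendix A. Proofs of Section 3

### A.1 Proof of Theorem 3.3

*Upper bounds.* The first case is (1). For $m\ge d$, a method can output $U$, which is computed from $\bar Q_1$. By (2), $\mathcal E(m,t)\le1/\sqrt{\lambda\mu}$. For $m\ge2d$, the method outputs $U$ or $\widehat W$, whichever has the smaller guarantee. Lemma 3.6 with $\Lambda=2-\mu$ then gives $\mathcal E(m,t)\le100E$. The case $t=\infty$ follows by letting the window grow.

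*Lower bounds.* The first two cases are Lemma 3.7(b) and (c). For the third, write $E=1/\mu+E'$, where $E'$ is the minimum in the statement. We claim that $\mathcal E(m,t)\ge E'/48$.

If $t=\infty$, then $E'=0$. If $\lambda>\mu/4$, then $E'\le2/\mu$ and the claim follows from Lemma 3.7(a). Otherwise we use the chains of Lemma 3.4. The output $W$ of a method has the same law on all of them. Taking the expectation over $W$ of the square of the lemma's inequality shows that $\mathbb E\operatorname{err}(P_\sigma,W)^2\ge(E'/48)^2$ for some $\sigma$.

Combining the claim with Lemma 3.7(a) gives $49\,\mathcal E(m,t)\ge1/\mu+E'$. ∎

### A.2 Proof of Lemma 3.4

Put $\rho_*=\min\{q^t,\lambda/\mu\}$. Let $\ell\ge1$ be the smallest integer with $\rho:=q^{2\ell+1}\le\rho_*$. Then
$$t\le2\ell+1,\qquad\mu\rho\le\lambda,\qquad\rho\ge q^2\rho_* . \tag{8}$$
The last inequality follows from minimality if $\ell\ge2$, and from $\rho_*\le q$ if $\ell=1$.

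**Step 1: the chains.** There are two rooms $s^+$ and $s^-$. For each $i\in[N]$ there are corridor states $z^\pm_{i,0},\dots,z^\pm_{i,\ell-1}$ and door states $x_i,y_i$. We write $z^\pm_{i,\ell}=s^\pm$. Put
$$F=q(1-q),\qquad M=\frac{N(1-q)q^{-2\ell}}{\mu},\qquad\text{so that}\qquad NF=M\mu\rho .$$
Assign the masses
$$\nu(s^\pm)=M,\qquad\nu(z^\pm_{i,j})=(q+q^{-1})q^{-2j}\quad(0\le j<\ell),\qquad\nu(x_i)=\nu(y_i)=\frac F{2\mu}.$$
The nonzero flows between distinct states are:

- $c_j=q^{-2j-1}$ in each direction between $z^\pm_{i,j}$ and $z^\pm_{i,j+1}$, for $0\le j<\ell$;
- $\lambda M$ in each direction between $s^+$ and $s^-$;
- $F$ on each arc of the cycle $z^+_{i,0}\to x_i\to z^-_{i,0}\to y_i\to z^+_{i,0}$ if $\sigma_i=1$, and on each arc of the reversed cycle if $\sigma_i=-1$.

For $s\ne s'$, let $P_\sigma(s,s')$ be the flow from $s$ to $s'$ divided by $\nu(s)$. The remaining probability goes to $P_\sigma(s,s)$.

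We check that no outflow exceeds the mass of its state. At $z^\pm_{i,j}$ with $1\le j<\ell$, the outflow $c_{j-1}+c_j$ equals the mass. At $z^\pm_{i,0}$ it is $q^{-1}+F\le q^{-1}+q$. At a door state it is $F\le F/(2\mu)$. At a room, by (4), it is
$$Nc_{\ell-1}+\lambda M=M\Big(\frac{q(1-q)}{1+q^2}+\lambda\Big)\le\frac M2 .$$
Thus $P_\sigma$ is a transition matrix, and each room has holding probability at least $1/2$. The chain is irreducible and aperiodic. Inflow equals outflow at every state, so $\phi$ is proportional to $\nu$ for every $\sigma$.

In the rest of this proof we weight inner products by $\nu$ instead of $\phi$. This changes no ratio of norms.

**Step 2: the spectrum.** Let $c(s,s')$ be the average of the two flows between $s$ and $s'$. It equals $F/2$ on each door edge. For $\psi\in\mathbb R^{\mathcal S}$,
$$\langle\psi,L\psi\rangle=D(\psi)+\lambda M\big(\psi(s^+)-\psi(s^-)\big)^2,\qquad D(\psi)=\sum_{\{s,s'\}}c(s,s')\big(\psi(s)-\psi(s')\big)^2,$$
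where the sum runs over corridor and door edges.

For any positive function $h$, the AM–GM inequality gives
$$\big(\psi(s)-\psi(s')\big)^2\ge\Big(1-\frac{h(s')}{h(s)}\Big)\psi(s)^2+\Big(1-\frac{h(s)}{h(s')}\Big)\psi(s')^2 .$$
Hence $D(\psi)\ge\sum_sV(s)\psi(s)^2$, where $V(s)=\sum_{s'}c(s,s')\big(1-h(s')/h(s)\big)$ is a sum over the same edges. Choose $h(z^\pm_{i,j})=q^j$ for $0\le j\le\ell$, and $h(x_i)=h(y_i)=2$. Since $q+q^{-1}-2=\mu(q+q^{-1})$,
$$\begin{aligned}
V(z^\pm_{i,j})&=c_j(1-q)+c_{j-1}(1-q^{-1})=\mu\,\nu(z^\pm_{i,j})\qquad(1\le j<\ell),\\
V(z^\pm_{i,0})&=q^{-1}(1-q)-F\ \ge\ q+q^{-1}-2=\mu\,\nu(z^\pm_{i,0}),\\
V(x_i)&=V(y_i)=F/2=\mu\,\nu(x_i),\\
V(s^\pm)&=Nc_{\ell-1}(1-q^{-1})=-\mu M .
\end{aligned}$$
Write $\|\psi\|^2=X+Y$, where $Y=M\big(\psi(s^+)^2+\psi(s^-)^2\big)$ is the contribution of the rooms. We have shown that
$$D(\psi)\ge\mu(X-Y). \tag{9}$$
This gives the three conditions of Assumption 3.1.

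*(i)* On the codimension-two subspace $\psi(s^+)=\psi(s^-)=0$, inequality (9) reads $\langle\psi,L\psi\rangle\ge\mu\|\psi\|^2$. By the Courant–Fischer theorem, $\lambda_{k+1}\ge\lambda_3\ge\mu$. There are more than $k$ states because $N\ge k$.

*(ii)* On the codimension-one subspace $\psi(s^+)=-\psi(s^-)$, the edge between the rooms contributes $2\lambda Y$. Also $D(\psi)\ge(\lambda/\mu)D(\psi)\ge\lambda(X-Y)$. So $\langle\psi,L\psi\rangle\ge\lambda\|\psi\|^2$ on this subspace, and $\lambda_2\ge\lambda$.

*(iii)* For every $\psi$, the holding probabilities at the rooms and (9) give
$$\langle\psi,(2I-L)\psi\rangle=\frac12\sum_{s,s'}\nu(s)P_\sigma(s,s')\big(\psi(s)+\psi(s')\big)^2\ge D(|\psi|)+Y\ge\mu X+(1-\mu)Y .$$
Since $\mu\le1/2$, the right side is at least $\mu\|\psi\|^2$. So $\lambda_{|\mathcal S|}\le2-\mu$.

**Step 3: the unoriented windows agree.** Let $J_\sigma(s,s')=\nu(s)P_\sigma(s,s')$, including the case $s=s'$. Up to a normalizing constant that does not depend on $\sigma$,
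$$Q_t(s_0,\dots,s_t)=\prod_{j=1}^tJ_\sigma(s_{j-1},s_j)\Big/\prod_{j=1}^{t-1}\nu(s_j).$$
Off the door edges, $J_\sigma$ is symmetric and independent of $\sigma$. A sequence that is not a walk in the underlying undirected graph, with loops allowed, has probability zero in both directions.

A walk that uses edges of two different doors must travel from one door to a room and then to the other door. This takes at least $1+\ell+\ell+1>t$ steps, by (8). So a walk of $t$ steps uses edges of at most one door, say door $i$. Its probability does not depend on the other signs, and changing $\sigma_i$ exchanges its probability with that of the reversed walk. Hence $\bar Q_t$ does not depend on $\sigma$.

**Step 4: the value functions.** Define
$$v_\sigma(z^\pm_{i,j})=\pm\Big(1+2F\sum_{j'<j}\frac1{c_{j'}}\Big)\quad(0\le j\le\ell),\qquad v_\sigma(x_i)=-\sigma_i,\qquad v_\sigma(y_i)=\sigma_i .$$
This function is centered. Its value at $s^+$ does not depend on $\sigma$ and satisfies
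$$1\le v_\sigma(s^+)\le1+\frac{2Fq}{1-q^2}=1+\frac{2q^2}{1+q}\le2 .$$
Let $\bar r=(I-P_\sigma)v_\sigma$, so that $\nu(s)\bar r(s)=\sum_{s'}J_\sigma(s,s')\big(v_\sigma(s)-v_\sigma(s')\big)$.

Each door state has the same value as its successor on the cycle, so $\bar r$ vanishes at door states. At a corridor state on the $+$ side, the arc toward the room contributes $-2F$ and the other outgoing arc contributes $2F$. This includes $z^+_{i,0}$, whose door arc leads to a state of value $-1$. The signs are reversed on the $-$ side. So $\bar r$ vanishes outside the rooms, and
$$\bar r(s^\pm)=\pm\frac{2NF+2\lambda Mv_\sigma(s^+)}{M}=\pm2\big(\mu\rho+\lambda v_\sigma(s^+)\big).$$
Thus $\bar r$ is nonzero, centered and independent of $\sigma$. By (8), $|\bar r(s^\pm)|\le6\lambda$, so
$$\|\bar r\|^2\le72M\lambda^2. \tag{10}$$

**Step 5: averaging over orientations.** We have $v_\sigma=v_0+\sum_i\sigma_i\xi_i$, where $v_0$ does not depend on $\sigma$ and $\xi_i=\mathbf 1_{y_i}-\mathbf 1_{x_i}$. The vectors $\xi_i$ are orthogonal, with $\|\xi_i\|^2=F/\mu$.

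Let $\Pi$ be the orthogonal projector onto $W$. Its trace is at most $m$, so $\sum_i\|\Pi\xi_i\|^2\le mF/\mu$. Cross terms vanish when we average over $\sigma$, and therefore
$$2^{-N}\sum_\sigma\operatorname{dist}(v_\sigma,W)^2\ge\sum_i\|(I-\Pi)\xi_i\|^2\ge\frac{(N-m)F}{\mu}\ge\frac{M\rho}2\ge\frac{\rho\,\|\bar r\|^2}{144\lambda^2},$$
where the last step uses (10). Finally, (8) and $q>1/4$ give $\sqrt\rho\ge\sqrt{\rho_*}/4$, and $\sqrt{\rho_*}/\lambda$ is the minimum in the statement. ∎

### A.3 Proof of Lemma 3.5

For small real $z$, put $B=I-zR$. Then $I-zP=B-zA$ and $I-zP^*=B+zA$, so
$$\sum_{j\ge0}z^jS_j=\tfrac12\big[(B-zA)^{-1}+(B+zA)^{-1}\big]=(B-zA)^{-1}B(B+zA)^{-1}.$$
The inverse of the right side is
$$(B+zA)B^{-1}(B-zA)=B+z^2A^*B^{-1}A=I-zR+\sum_{i\ge0}z^{i+2}C_i .$$
The product of the two series is $I$. Its coefficient of $z^{j+2}$ gives
$$S_{j+2}-RS_{j+1}+\sum_{i=0}^jC_iS_{j-i}=0.$$
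Since $S_0=I$ and $S_1=R$, this is the stated recursion. The last claim follows because a polynomial in $L$ is a polynomial in $R$ of the same degree. ∎

### A.4 Proof of Lemma 3.6

Write $q$ for $q_\Lambda$ in this proof. Since $\Lambda\ge3\mu$, we have $q\ge2-\sqrt3>1/4$.

If $q^{t/2}\ge1/100$, the claim follows from (1). Otherwise $t\ge7$, and $n\ge(t-3)/2$ gives $q^n\le8q^{t/2}<1/10$. We may assume $\dim\mathcal V>2d$, since otherwise the error is zero. Put $\eta=5q^n\le1/2$. By Lemma C.1,
$$|p|\le1\ \text{ on }[0,\Lambda],\qquad|p(\tau)|\le\eta\sqrt{\mu/\tau}\ \text{ on }[\mu,\Lambda]. \tag{11}$$
The first bound holds for every $n$ and gives $f\ge0$ on $(0,\Lambda]$. So $H\succeq L\succ0$ on $\mathcal V$.

**Step 1: $K$ controls the error.** Let $x\in\mathcal V$ and $e=H^{-1}x$. Since $I-Lf(L)=p(L)$ and $A^*=-A$,
$$(L+A)\big(e-f(L)Ae\big)=Le+A^*f(L)Ae+p(L)Ae=x+p(L)Ae .$$
Applying $G^*=(L+A)^{-1}$ gives
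$$G^*x=e-f(L)Ae-G^*p(L)Ae .$$
By (1), $\|G^*\|\le1/\lambda$. Hence
$$\|G^*x\|^2\le3\Big(\|e\|^2+\|f(L)Ae\|^2+\lambda^{-2}\|p(L)Ae\|^2\Big)=3\langle x,Kx\rangle .$$
Taking the supremum over unit vectors $x\in\mathcal V$ orthogonal to $\widehat W$ yields
$$\operatorname{err}(P,\widehat W)^2\le3\kappa, \tag{12}$$
where $\kappa$ is the $(2d+1)$-st largest eigenvalue of $K$.

**Step 2: $K$ has at most $2d$ large eigenvalues.** The subspace
$$\mathcal X=\{He:\ e\in\mathcal V,\ e\perp U,\ Ae\perp U\}$$
has codimension at most $2d$ in $\mathcal V$. Let $x=He\in\mathcal X$ be a unit vector. Both $e$ and $Ae$ lie in the span of eigenvectors of $L$ with eigenvalues in $[\mu,\Lambda]$. Therefore
$$\mu\|e\|^2\le\langle e,Le\rangle\le\langle e,He\rangle\le\|e\| ,$$
which gives $\|e\|\le1/\mu$ and $\langle e,He\rangle\le1/\mu$.

For $\tau\in[\mu,\Lambda]$, (11) implies $\frac1{2\tau}\le f(\tau)\le\frac3{2\mu}$ and $p(\tau)^2\le\eta^2\mu/\tau\le2\eta^2\mu f(\tau)$. So on this interval
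$$f^2+\lambda^{-2}p^2\le\Gamma f,\qquad\text{where}\quad\Gamma=\frac3{2\mu}+\frac{2\eta^2\mu}{\lambda^2}\ge\frac1\mu .$$
It follows that
$$\langle x,Kx\rangle\le\frac1\mu\langle e,Le\rangle+\Gamma\langle Ae,f(L)Ae\rangle\le\Gamma\langle e,He\rangle\le\frac\Gamma\mu .$$
By the Courant–Fischer theorem, $\kappa\le\Gamma/\mu$. Now (12) gives
$$\operatorname{err}(P,\widehat W)\le\sqrt{\frac9{2\mu^2}+\frac{150\,q^{2n}}{\lambda^2}}\le\frac3\mu+\frac{8\sqrt{150}\;q^{t/2}}\lambda ,$$
and $8\sqrt{150}<100$. ∎

### A.5 Proof of Lemma 3.7

**Parts (a) and (b).** Consider the following chain on $[k]\times[m+1]$. With probability $\lambda$ it resamples both coordinates uniformly. With probability $\mu-\lambda$ it resamples only the second coordinate. Otherwise it stays put.

This chain is reversible. On $\mathcal V$, the operator $L=I-P$ equals $\lambda I$ on the $d$-dimensional space of centered functions of the first coordinate, and $\mu I$ on the orthogonal complement of that space. So Assumption 3.1 holds.

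Let $\dim W\le m$. Since $\dim\mathcal V>m$, some nonzero $v\in\mathcal V$ is orthogonal to $W$. It is the value function of the reward $Lv$, and $\|Lv\|\le\mu\|v\|$. This proves (a). If $m<d$, we can choose $v$ with $Lv=\lambda v$, which proves (b).

**Part (c).** If $\lambda>\mu/4$, then $1/\mu\ge1/(2\sqrt{\lambda\mu})$ and (a) suffices. Assume $\lambda\le\mu/4$, and put $a=4\lambda$ and $b=\mu$, so that $a\le b\le1/2$.

*The chain.* Fix any $N\ge1$. The states are rooms $i\in[k]$ and transit states $(i,j,c)\in[k]^2\times[N]$. From room $i$, the chain moves with probability $a$ to $(i,j,c)$, where $j$ and $c$ are uniform. From $(i,j,c)$, it moves with probability $b$ to room $j$. Otherwise it stays put.

The chain is irreducible and aperiodic. Its stationary distribution spreads mass $b/(a+b)$ uniformly over the rooms and mass $a/(a+b)$ uniformly over the transit states. Its reversal is $P^*=\Theta P\Theta$, where $\Theta$ exchanges $(i,j,c)$ with $(j,i,c)$ and fixes the rooms.

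For $g:[k]\to\mathbb R$ with zero sum, write $|g|^2=\frac1k\sum_ig(i)^2$. Let $[\alpha,\beta,\gamma]_g\in\mathcal V$ be the function equal to $\alpha g(i)$ at room $i$ and to $\beta g(i)+\gamma g(j)$ at $(i,j,c)$. Then
$$P[\alpha,\beta,\gamma]_g=\big[(1-a)\alpha+a\beta,\ (1-b)\beta,\ (1-b)\gamma+b\alpha\big]_g,\qquad\Theta[\alpha,\beta,\gamma]_g=[\alpha,\gamma,\beta]_g . \tag{13}$$

*The spectrum.* The space $\mathbb R^{\mathcal S}$ splits into three orthogonal $L$-invariant subspaces.

- On functions that are constant on the rooms and constant on the transit states, the eigenvalues are $0$ and $a+b$.
- On the span of the functions $[\alpha,\beta,\beta]_g$, the operator $L$ acts on $(\alpha,\beta)$ by the matrix $\left(\begin{smallmatrix}a&-a\\-b/2&b\end{smallmatrix}\right)$. This matrix has trace $a+b$ and determinant $ab/2$, and its characteristic polynomial is negative at $b$. So its larger eigenvalue lies in $(b,a+b)$ and its smaller eigenvalue is at least $\frac{ab}{2(a+b)}\ge\lambda$. Each has multiplicity $d$.
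- The remaining functions $\psi$ vanish on the rooms and satisfy $\sum_{j,c}\big(\psi(i,j,c)+\psi(j,i,c)\big)=0$ for every $i$. For these, $L\psi=b\psi$.

Thus exactly $k$ eigenvalues lie below $\mu$, all nonzero eigenvalues are at least $\lambda$, and none exceeds $a+b\le1$. Both $P$ and $P^*$ satisfy Assumption 3.1, and they have the same $\bar Q_t$ for every $t$.

*The bound.* By (13), the reward $\bar r_g=[a,0,0]_g$ has value function $v_g^+=[1,0,1]_g$ under $P$ and $v_g^-=[1,1,0]_g$ under $P^*$. We have $\|\bar r_g\|^2=\frac{a^2b}{a+b}|g|^2$. Counting only the transit states,
$$\|v_g^++v_{g'}^-\|^2\ge\frac a{a+b}\big(|g|^2+|g'|^2\big)=\frac{\|\bar r_g\|^2+\|\bar r_{g'}\|^2}{ab}. \tag{14}$$
The pairs $(g,g')$ form a space of dimension $2d$. If $\dim W<2d$, some nonzero pair makes $v_g^++v_{g'}^-$ orthogonal to $W$. For this pair,
$$\|v_g^++v_{g'}^-\|=\operatorname{dist}(v_g^++v_{g'}^-,W)\le\operatorname{err}(P,W)\|\bar r_g\|+\operatorname{err}(P^*,W)\|\bar r_{g'}\| .$$
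By (14) and the Cauchy–Schwarz inequality,
$$\operatorname{err}(P,W)^2+\operatorname{err}(P^*,W)^2\ge\frac1{ab}=\frac1{4\lambda\mu}.$$
The output of a method has the same law under $P$ and $P^*$. Its mean squared error is therefore at least $1/(8\lambda\mu)$ on one of them. ∎

## Appendix B. Proof of Proposition 4.1

Take the chain from the proof of Lemma 3.7(c), with $N=m+1$. The objective in (7) equals $2\sum_i\langle x_i,(I-S_w)x_i\rangle$, where $S_w=\sum_jw_jS_j$. By Ky Fan's maximum principle, its minimizers are exactly the orthonormal bases of spans of $m$ leading eigenvectors of $S_w$.

Consider the functions $\psi$ that vanish on the rooms and satisfy $\sum_c\psi(i,j,c)=0$ for all $i,j$. They form a space of dimension $k^2m\ge m$, on which $P\psi=P^*\psi=(1-b)\psi$. So the $m$-th largest eigenvalue of $S_w$ is at least
$$\omega=\sum_jw_j(1-b)^j .$$

Fix a nonzero $g$ with zero sum, and let $\zeta=[0,-1,1]_g$. Write $P^j\zeta=[\alpha_j,\beta_j,\gamma_j]_g$. Induction with (13) gives $\beta_j=-(1-b)^j$, and $\alpha_j<0$ for $j\ge1$. Consequently $\gamma_j\le(1-b)^j$, with strict inequality for $j\ge2$.

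Since $\Theta\zeta=-\zeta$, we have $(P^*)^j\zeta=-\Theta P^j\zeta$. Therefore
$$S_j\zeta=\frac{\gamma_j-\beta_j}2\,\zeta .$$
Thus $\zeta$ is an eigenvector of $S_w$. If $w_1<1$, its eigenvalue is strictly less than $\omega$, so every minimizer is orthogonal to $\zeta$. If $w_1=1$, its eigenvalue equals $\omega$. In that case some minimizer is orthogonal to $\zeta$, because the functions $\psi$ above are orthogonal to $\zeta$ and have the same eigenvalue.

Whenever $W\perp\zeta$,
$$\operatorname{dist}(v_g^+,W)^2\ge\frac{\langle v_g^+,\zeta\rangle^2}{\|\zeta\|^2}=\frac{a\,|g|^2}{2(a+b)}=\frac{\|\bar r_g\|^2}{2ab}=\frac{\|\bar r_g\|^2}{8\lambda\mu}.\qquad∎$$

## Appendix C. Auxiliary Results

**Lemma C.1 (Chebyshev filter).** *Write $q=q_\Lambda$. The polynomial $p$ in (5) satisfies $|p|\le1$ on $[0,\Lambda]$. If $q^n\le1/10$, then also $|p(\tau)|\le5q^n\sqrt{\mu/\tau}$ for $\tau\in[\mu,\Lambda]$.*

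*Proof.* Let $y(\tau)=(\Lambda+\mu-2\tau)/(\Lambda-\mu)$. Then $y(0)=(q+q^{-1})/2$, so $T_j(y(0))=(q^j+q^{-j})/2$. For $\tau\in[0,\Lambda]$ we have $y(\tau)\in[-1,y(0)]$, and hence $|T_j(y(\tau))|\le T_j(y(0))$. This proves the first claim. Moreover,
$$Z(0)\ge\frac12\sum_{j=0}^nq^{-2j}=\frac{(q^{-n}-q)(q^{-n}+q)}{2(1-q^2)} .$$

For $\tau\in[\mu,\Lambda]$, write $y(\tau)=\operatorname{Re}z$ with $|z|=1$. Then
$$|Z(\tau)|=\Big|\operatorname{Re}\sum_{j=0}^n(z/q)^j\Big|\le\frac{q^{-n}+q}{|z-q|}.$$
The expression $|z-q|^2=1+q^2-2q\,y(\tau)$ is affine in $\tau$. It vanishes at $\tau=0$ and equals $(1-q)^2$ at $\tau=\mu$. So $|z-q|=(1-q)\sqrt{\tau/\mu}$, and
$$|p(\tau)|\le\frac{2(1+q)\,q^n}{1-q^{n+1}}\sqrt{\frac\mu\tau}\le5q^n\sqrt{\frac\mu\tau}.\qquad∎$$
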